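# Route Redundancy Does Not Average Out Privacy Noise: Worst-Case Limits of Traffic Count Broadcasts on One-Way Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

A routing service can protect user locations by broadcasting differentially private traffic counts and converting them into travel times. Tsao, Yang, Gopalakrishnan and Pavone showed that this estimates the travel time of a road to relative error of order $\delta$, with failure probability $p$, once the road can hold order $\log(1/p)/(\epsilon\delta)$ vehicles. They suggested that networks with many alternative routes do better than this road-level analysis predicts.

We study how much smaller the roads can be if only the duration of the fastest trip is needed. Consider a trip of $L$ roads across a one-way square grid with equal free-flow times. For $\epsilon\le1$, $p\le1/4$ and small $\delta$, we show that the road size required in the worst case is
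$$\Theta\left(\frac1{\epsilon\delta}\left(1+\frac{\log(1/p)}L\right)\right).$$
The lower bound covers every $\epsilon$-differentially private broadcast that does not depend on the delay functions, followed by any estimator. Long trips therefore remove the factor $\log(1/p)$ and nothing else.

Redundancy is itself the obstruction. The lower bound already holds in a corridor of width $(\log_2L)^3$. In a corridor of width $o(\sqrt{\log L})$, with fixed $\epsilon$ and bounded congestion, Laplace-noised counts determine the trip time with vanishing relative error.

## 1 Introduction

Routing services need to know how congested each road is, but they do not need to know who is on it. Tsao et al. [1] use this observation to design a protocol in which users jointly announce the number of vehicles on every road, perturbed by Laplace noise. Their accuracy theorem holds for any delay function, provided that the road is large. With their suggested parameters, a road must hold 127 vehicles before it slows down by ten percent.

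A city block holds far fewer vehicles than this. However, users usually want the duration of a trip, and a trip consists of many roads. Along a fixed route, independent unbiased errors cancel. When there are many routes, the minimum of their estimated durations is biased, but one might hope to remove the bias with a better estimator. Tsao et al. point out that their theorem makes no use of the network topology, and they attribute the better performance in their experiments to the presence of many near-optimal routes [1, Section 5.2].

We show that, in the worst case, no estimator can make the errors cancel on a grid. The main idea is to compare two traffic patterns. In the first, stretches of light traffic line up into a fast route. In the second, equally many light stretches are staggered so that no route can use more than a few. Repeating this at larger and larger scales makes the patterns indistinguishable very quickly, while a constant fraction of the difference in trip time survives.

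### 1.1 Statement of Contributions

As in [1], privacy protects one user's location at one moment. Our networks are one-way grids, possibly restricted to a corridor of width $W$ around the diagonal. We assume $\epsilon\le1$ throughout.

Our main result, Theorem 1, concerns identical roads with any delay function, and $W\ge(\log_2L)^3$. Suppose that $\lfloor1/\epsilon\rfloor$ extra vehicles slow a road down by $\gamma$. We show that the worst-case error in the trip time is $\Omega(\gamma L)$, with no logarithmic loss. This holds for every post-processing of the Laplace broadcast. It also holds for every $\epsilon$-private linear sketch with data-independent noise, however correlated, and for interactive two-party protocols with $\epsilon$-private transcripts.

Theorem 2 derives the tight road size stated in the abstract, for broadcasts that do not depend on the delay functions. Within that class, the broadcast of [1] followed by an ordinary shortest path computation is optimal up to a constant factor.

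Theorem 3 shows that some polylogarithmic width is necessary. For fixed $\epsilon$ and bounded congestion, an estimator based on the Laplace broadcast has relative error $O(W^2/\log L)$.

### 1.2 Related Work

Our problem is connected to private shortest paths, to inference from noisy lattices, and to distributed differential privacy.

Sealfon [3] introduced shortest paths with private edge weights. He proved that releasing a *route* can require error linear in its length, and observed that a single *distance* can be released with constant error. Polynomial lower bounds are known for releasing all distances at once [4, 5]. Recent work on that problem points to the bias from minimizing over noisy paths as an obstacle [6, 7]. Neither this bias nor the all-pairs lower bounds rule out a better estimator of a single distance from noisy weights.

Arias-Castro et al. [8] and Chatterjee and Zeitouni [9] study the detection of a path planted in a two-dimensional lattice of Gaussian noise. The path is detectable even when its signal per site is a large constant times $1/\sqrt{\log L}$. In their setting, planting one fast route therefore cannot give a linear lower bound, which is why we place decoys under the null hypothesis. Matching low-order moments of two priors is a classical method for nonsmooth functionals [10], and recursive hard instances have been used for edit distance [11]. Our upper bound for narrow corridors uses the Laplace deconvolution identity, as do Calmon et al. [12].

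McGregor et al. [13] proved that two-party private protocols for the inner product of $n$-bit vectors have error $\tilde\Omega(\sqrt n)$, and Haitner et al. [14] removed the logarithmic loss. Chen et al. [15] constructed a function of sensitivity one with two-party error $\tilde\Omega(n)$, and used moment matching against local protocols. Here the function is dictated by a planar network, and any logarithmic loss would leave open whether the relative error vanishes.

Several ingredients of our proof come from earlier work. The smallest gadget follows the inner product argument of [13]. Its composition with a larger structure follows [16, 17], and the last step uses the approximate degree of OR [18, 19]. The new ingredient is the recursive planar construction of Section 3.2.

### 1.3 Organization

Section 2 defines the networks, the objective and the protocols. Section 3 constructs the two traffic patterns. Section 4 states the three theorems and discusses their scope, and Section 5 lists open questions. All proofs are in the appendices.

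## 2 Model

We first recall the road model of [1]. We then define the trip time and the class of protocols to which our lower bound applies.

### 2.1 Transportation Network

**Definition 1 (Delay Function and Travel Time).** A delay function is a positive, non-decreasing, differentiable function $f$ on $[0,\infty)$. A road with flow $x$ has travel time $f(x)$ and holds $F(x):=xf(x)$ vehicles. Its travel time as a function of its count is $\tau:=f\circ F^{-1}$.

With $x=F^{-1}(s)=s/\tau(s)$, the chain rule gives, as in [1],
$$0\le\tau'(s)=\frac{f'(x)}{f(x)+xf'(x)}<\frac1x=\frac{\tau(s)}s\qquad(s>0).\tag{1}$$

**Definition 2 ($\delta$-critical Count).** The $\delta$-critical count of a road is the supremum of all $s$ with $\tau(s)\le(1+\delta)\tau(0)$.

**Definition 3 (Corridor).** Let $L\ge2$ be even and let $W\ge1$ be an integer. A route is a sequence of points $(t,y_t)$, $0\le t\le L$, with $y_0=y_L=0$, $|y_{t+1}-y_t|=1$ and $|y_t|\le W$. The roads $E$ of the corridor $G_{L,W}$ are the directed edges $(t,y_t)\to(t+1,y_{t+1})$ that occur in some route. We call $t$ the position, $y$ the height and $W$ the width.

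When $W\ge L/2$, this is the full $\frac L2\times\frac L2$ grid of one-way streets, rotated by $45$ degrees.

### 2.2 System Objective

Let $s\in\mathbb N^E$ be the vector of traffic counts, where $\mathbb N$ includes zero. The objective is to estimate the trip time
$$T(s):=\min_{\text{routes }P}\ \sum_{e\in P}\tau_e(s_e).$$

### 2.3 Privacy Requirements

A mechanism is $\epsilon$-differentially private [2], or $\epsilon$-private for short, if adding or removing one vehicle changes the probability of any event by a factor of at most $\exp(\epsilon)$. The privacy requirement of [1] implies this one.

The *Laplace broadcast* is $S=s+Z$, where the $Z_e$ are independent with density $\frac\epsilon2\exp(-\epsilon|z|)$. It is $\epsilon$-private, and it is the output that the protocol of [1] is designed to compute.

### 2.4 Communication Model

One definition will cover several kinds of protocol.

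**Definition 4 (Split Protocol).** The vehicles form two groups with count vectors $a,b\in\mathbb N^E$. A split protocol produces a transcript $\omega$ whose density, with respect to a fixed measure, has the form $\alpha_\omega(a)\beta_\omega(b)$. It then estimates $T(a+b)$ by a randomized function $\hat T$ of $(\omega,b)$. It is $\epsilon$-private if the transcript is $\epsilon$-private as a function of $(a,b)$.

**Example 1 (Broadcasts).** Let $M$ be any $\epsilon$-private mechanism and let the transcript be $M(a)$. This is a split protocol with $\beta_\omega=1$. The vector $b$ can be viewed as background traffic known only to the estimator. Equivalently, the estimator uses travel time functions $\tau_e(\cdot+b_e)$ that the mechanism was not told.

**Example 2 (Additive Mechanisms).** Let $M(s)=\Phi(s)+Z$ be $\epsilon$-private, where $\Phi$ is an additive map into $\mathbb R^k$ or a finite abelian group, and $Z$ has any distribution that does not depend on $s$. Then $M(a)+\Phi(b)$ has the same distribution as $M(a+b)$. Thus every estimator based on $M$ gives an $\epsilon$-private split protocol with the same error.

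**Example 3 (Interaction).** Suppose the groups exchange finitely many discrete messages, each computed from the sender's counts, its own random coins and the earlier messages. Collecting the factors contributed by each sender gives the product form in Definition 4.

## 3 Methodology

In this section we construct two distributions over traffic counts. Put $g:=\lfloor1/\epsilon\rfloor$ and fix $s_0\in\mathbb N$. Every road will be *light*, with count $s_0$, or *heavy*, with count $s_0+g$. Certain roads are *marked*, and all unmarked roads are heavy.

The *score* of a path is the number of light roads on it. If all roads have the same $\tau$, and $\gamma:=\tau(s_0+g)-\tau(s_0)$, then
$$T=L\,\tau(s_0+g)-\gamma\cdot(\text{largest score of a route}).\tag{2}$$
We describe each piece with its entry at $(0,0)$. Its exit is at $(\ell,0)$, where $\ell$ is its length.

### 3.1 Hiding One Light Road via Inner Products

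Let $n=4r+3$ be an absolute constant, to be fixed in Lemma 2.

**Definition 5 (Cell).** A cell has length $2n$ and is described by $u,v\in\{0,1\}^n$. For $1\le j\le n$, the two roads leaving $(2j-2,0)$ are marked. The upward one has $a_e=s_0+gv_j$ and $b_e=0$. The downward one has $a_e=s_0$ and $b_e=gu_j$.

In a *fast* cell, $(u,v)$ is uniformly random subject to $\langle u,v\rangle=r$. In a *slow* cell, it is uniformly random subject to $\langle u,v\rangle=r+1$.

Unmarked roads have $a_e=s_0+g$ and $b_e=0$. A path can take a light road at junction $j$ unless $u_j=v_j=1$. The largest score in a cell is therefore $n-\langle u,v\rangle$, and it is attained by a path from entry to exit.

### 3.2 Amplification via Staggered Decoys

A tile of level $0$ is a cell, with length $\ell_0:=2n$. Put $q_k:=2^{k+2}$.

**Definition 6 (Tile).** Write $q=q_k$. A tile of level $k+1$ has length $\ell_{k+1}:=(q^3+4q^2)\ell_k$. It contains tiles of level $k$ arranged in $q$ lanes and $q^3$ columns. The subtile in lane $i$ and column $j$, for $0\le i<q$ and $0\le j<q^3$, has its entry at
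$$\big((2q^2+j)\ell_k,\ 2qi\,\ell_k\big).$$
Draw $I$ uniformly from $\{0,\dots,q-1\}$.

- In a *fast* tile, subtile $(i,j)$ is fast if $i=I$.
- In a *slow* tile, subtile $(i,j)$ is fast if $i\equiv I+j\pmod q$.

All other subtiles are slow. Given their types, the subtiles are sampled independently.

```
     fast tile              slow tile
  . . . . . . . .        . . . F . . . F
  F F F F F F F F        . . F . . . F .
  . . . . . . . .        . F . . . F . .
  . . . . . . . .        F . . . F . . .
```
*Figure 1: Eight columns of a tile with four lanes. F denotes a fast subtile. The lanes are too far apart for a path to follow the staggered pattern.*

Each subtile is fast with probability $1/q$ in both cases. An observer must therefore detect a correlation between at least two subtiles, which roughly squares its advantage. Meanwhile, the difference in score per unit length shrinks only by a factor $1-O(1/q)$. The product of these factors over all levels is positive. Lemmas 3 and 4 make this precise.

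### 3.3 Fitting the Construction into a Corridor

To keep the width polylogarithmic, we stop the recursion early and finish with the following consequence of [18], derived in Appendix A.4.

**Fact 1.** There is an absolute positive integer $c_0$ such that, for every $d\ge1$ and $R=c_0d^2$, there are distributions $\xi_F,\xi_S$ on subsets of $\{0,\dots,R-1\}$ with the following properties. The empty set has probability $0$ under $\xi_F$ and at least $2/3$ under $\xi_S$. Any fixed set of fewer than $d$ elements is contained in the random subset with the same probability under both.

Set $d:=\lceil2\log_2L\rceil+1$, $R:=c_0d^2$ and $K:=\lceil\log_2\log_2(2R^2)\rceil$.

**Definition 7 (Block).** A block has length $5R\ell_K$. It contains tiles of level $K$ in $R$ lanes and $R$ columns. The tile in lane $i$ and column $j$, for $0\le i,j<R$, has its entry at $((2R+j)\ell_K,\ 2i\ell_K)$. Given a set of lanes, all tiles in those lanes are fast and the others are slow, and the tiles are sampled independently.

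Place $Q:=\lfloor L/(5R\ell_K)\rfloor$ blocks end to end, starting at the origin. Let $\nu_F$ be the distribution obtained by sampling the blocks independently, with sets of lanes drawn from $\xi_F$. Define $\nu_S$ in the same way from $\xi_S$.

## 4 Analysis: Accuracy of trip times based on private counts

We now state the lower bound, convert it into a condition on road size, and show that it fails in narrow corridors.

### 4.1 Errors do not cancel in wide networks

**Theorem 1 (Linear Error in the Trip Time).** There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $W\ge(\log_2L)^3$, and give all roads of $G_{L,W}$ the same delay function. Fix $s_0\in\mathbb N$, and put $g=\lfloor1/\epsilon\rfloor$ and $\gamma=\tau(s_0+g)-\tau(s_0)$. For every $\epsilon$-private split protocol, there are inputs with $b\in\{0,g\}^E$ and $a+b\in\{s_0,s_0+g\}^E$ such that
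$$\mathbb P\big[\,|\hat T-T(a+b)|\ge c\gamma L\,\big]>\frac14.$$

The proof is in Appendix A. It shows that width $(\log L)^{2+o(1)}$ suffices as $L\to\infty$.

By Example 2, the same bound holds for every estimator based on the Laplace broadcast or on any other $\epsilon$-private additive mechanism. On these inputs the constant estimate $L\tau(s_0)$ has error at most $\gamma L$. So the released counts improve the worst-case error by at most a constant factor over having no data.

### 4.2 The optimal road size

The broadcast of [1] does not use the delay functions, and its accuracy guarantee holds for all of them. The next definition asks for the same property at the level of trips.

**Definition 8 (Sufficient Road Size).** Fix $L,W,\epsilon,\delta,p$. A number $C>0$ is sufficient if some $\epsilon$-private mechanism $M$ has the following property. For each assignment of delay functions with $f_e(0)=1$ and all $\delta$-critical counts at least $C$, there is an estimator $\hat T$ with
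$$\mathbb P\big[\,|\hat T(M(s))-T(s)|\le2\delta\,T(s)\,\big]\ge1-p\qquad\text{for all }s\in\mathbb N^E.$$
Let $C^*$ be the infimum of the sufficient values.

The estimator may depend on the assignment, and it only has to succeed for that one assignment.

**Theorem 2 (Optimal Road Size).** There are absolute constants $c',\delta_0>0$ such that, for $0<\epsilon\le1$, $0<\delta\le\delta_0$, $0<p\le1/4$ and $W\ge(\log_2L)^3$,
$$\frac{c'}{\epsilon\delta}\left(1+\frac{\ln(1/p)}L\right)\le C^*\le\frac6{\epsilon\delta}\left(1+\frac{\ln(1/p)}L\right).$$
The upper bound is attained by evaluating $T$ on the Laplace broadcast, with negative counts replaced by zero.

The proof is in Appendix B.

### 4.3 Errors do cancel in narrow networks

**Theorem 3 (Narrow Corridors).** Let $0<\epsilon\le1$ and $\Lambda\ge1$, and give the roads of $G_{L,W}$ any delay functions with $f_e(0)\ge1$. There is an estimator based on the Laplace broadcast such that, whenever $\tau_e(s_e)\le\Lambda$ for all $e$,
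$$\mathbb E\left[\frac{|\hat T(S)-T(s)|}{T(s)}\right]=O\left(\frac{\Lambda W^2\log(2/\epsilon)}{\log L}\right).$$

The proof is in Appendix C. No condition on road size is needed. The inputs in Theorem 1 have only two travel times, so they also have bounded congestion. Thus, for fixed $\epsilon$ and a fixed non-constant delay function, errors in the Laplace broadcast stop cancelling at a width between order $(\log L)^{1/2}$ and $(\log L)^{2+o(1)}$.

### 4.4 Discussion

Some restriction on the protocol is unavoidable. A mechanism that knows all counts and the delay functions can add noise directly to $T$, whose sensitivity does not grow with $L$ [3]. General secure computation could implement this. Our results say that the improvement requires changing what is computed before the noise is added. Better post-processing, correlated noise and linear sketches cannot provide it.

The bounds describe worst-case scaling, and the constant $c$ from our proof is very small. They do not conflict with the experiments in [1], which measure routing overhead on one network under specific demands. They do show that an abundance of nearly equal routes is not enough to guarantee accurate trip times.

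## 5 Conclusion

We determined how large the roads of a one-way grid must be for a private broadcast, chosen independently of the delay functions, to give accurate trip times. The requirement $1/(\epsilon\delta)$ for a single road persists for arbitrarily long trips.

Three questions remain. The first is to close the gap between the exponents $1/2$ and $2$ for the critical width. The second is to handle two-way grids with nearly uniform traffic, where a path can move backwards to collect decoys. The third is to find realistic assumptions on traffic under which errors do cancel in wide networks.

## Appendix A: Proof of Theorem 1

A *configuration* is a choice of $(u,v)$ in every cell. Fix an $\epsilon$-private split protocol and a threshold, and let $\Psi(x)$ be the probability that $\hat T$ is below the threshold in configuration $x$. For a signed measure $\sigma$, write $\sigma(\Psi):=\sum_x\sigma(x)\Psi(x)$. We will show that $\nu_F(\Psi)$ and $\nu_S(\Psi)$ are close, although the trip times under the two distributions are far apart.

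### A.1 Cells

Call a distribution on $\{0,1\}^N$ *smooth* if flipping one bit changes the probability of a point by a factor of at most $3$. Smoothness is preserved by taking marginals and by conditioning on some of the bits. Under a smooth distribution, each bit takes each value with probability at least $1/4$, even given the other bits.

**Lemma 1.** If $U,V\in\{0,1\}^N$ are independent and smooth, and $\theta\in[-\pi,\pi]^N$, then
$$\mathbb E_U\Big|\mathbb E_V\exp\Big(\mathrm i\sum_j\theta_jU_jV_j\Big)\Big|^2\le\exp\big(-\|\theta\|_2^2/128\big).$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $U'=(U_2,\dots,U_N)$. For $z\in\{0,1\}$, put $p_z=\mathbb P[V_1=z]$ and
$$A_z(U')=\mathbb E_V\Big[\exp\Big(\mathrm i\sum_{j\ge2}\theta_jU_jV_j\Big)\,\Big|\,V_1=z\Big].$$
The inner expectation in the lemma is $p_0A_0+p_1\exp(\mathrm i\theta_1U_1)A_1$. Smoothness of $U$ gives
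$$\big|\mathbb E[\exp(\mathrm i\theta_1U_1)\mid U']\big|\le\sqrt{1-\tfrac34\sin^2(\theta_1/2)}\le1-h,\qquad h:=\theta_1^2/32,$$
where we used $|\sin(\theta_1/2)|\ge|\theta_1|/\pi$. Expand the square and use $2|A_0||A_1|\le|A_0|^2+|A_1|^2$ to get
$$\begin{aligned}\mathbb E\big[|p_0A_0+p_1\exp(\mathrm i\theta_1U_1)A_1|^2\mid U'\big]&\le p_0^2|A_0|^2+p_1^2|A_1|^2+(1-h)p_0p_1(|A_0|^2+|A_1|^2)\\&=(1-hp_1)p_0|A_0|^2+(1-hp_0)p_1|A_1|^2\\&\le(1-h/4)\big(p_0|A_0|^2+p_1|A_1|^2\big).\end{aligned}$$
Average over $U'$ and apply the induction hypothesis to each $\mathbb E|A_z|^2$. ∎

Let $D$ be the distribution of a fast cell minus that of a slow cell.

**Lemma 2.** There is an absolute constant $n=4r+3$ such that, for any $k$ cells and any fixed values in the other cells, $|D^{\otimes k}(\Psi)|\le2^{-20k}$.

*Proof.* For uniform $u,v$, the inner product is binomial with parameters $n$ and $1/4$. Since $n=4r+3$, both $r$ and $r+1$ are modes. Their common probability $w$ is $\Omega(n^{-1/2})$ by Chebyshev's inequality. Fourier inversion gives
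$$D(u,v)=\frac{4^{-n}}w\int_{-\pi}^\pi\big(1-\exp(-\mathrm i\theta)\big)\exp\big(\mathrm i\theta(\langle u,v\rangle-r)\big)\frac{d\theta}{2\pi}.$$

Run the protocol with independent uniform bits $U=(U^1,\dots,U^k)$ and $V=(V^1,\dots,V^k)$ in the $k$ cells. Let $\psi_\omega(U)\in[0,1]$ be the probability that the estimate is below the threshold, given the transcript and $U$. Then
$$|D^{\otimes k}(\Psi)|\le w^{-k}\int_{[-\pi,\pi]^k}\prod_j|\theta_j|\cdot\Big|\mathbb E\Big[\psi_\omega(U)\exp\Big(\mathrm i\sum_j\theta_j\langle U^j,V^j\rangle\Big)\Big]\Big|\frac{d\theta}{(2\pi)^k}.$$

The vector $a$ depends only on $V$, and $b$ depends only on $U$. By the product form of the density, $U$ and $V$ are independent given $\omega$. Flipping a bit adds or removes $g$ vehicles, and $\exp(\epsilon g)<3$. So both conditional distributions are smooth for almost every $\omega$.

Condition on $\omega$, and apply the Cauchy–Schwarz inequality and Lemma 1 with $N=kn$. This bounds the absolute value of the expectation by $\exp(-n\|\theta\|_2^2/256)$. Hence
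$$|D^{\otimes k}(\Psi)|\le\left(\frac1{2\pi w}\int_{\mathbb R}|\theta|\exp(-n\theta^2/256)\,d\theta\right)^k=\left(\frac{128}{\pi wn}\right)^k.$$
Since $wn\to\infty$, a large enough constant $n$ works. ∎

### A.2 Cancellation of low-order terms

Consider signed measures on the configurations of some set of cells. A *term of order $k$* is a product of $D$ on each of $k$ cells and a probability distribution on the remaining cells. Define
$$\|\sigma\|:=\inf\Big\{\sum_i|\lambda_i|\,2^{-20k_i}\ :\ \sigma=\sum_i\lambda_i\sigma_i,\ \ \sigma_i\text{ a term of order }k_i\Big\},$$
where the sums are finite. This is a seminorm, and probability distributions have seminorm at most $1$. For measures on disjoint sets of cells, $\|\sigma\otimes\sigma'\|\le\|\sigma\|\|\sigma'\|$, because a product of terms is a term and the orders add. For a measure on all the cells, Lemma 2 gives
$$|\sigma(\Psi)|\le\|\sigma\|.\tag{3}$$

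**Lemma 3.** Consider disjoint tiles whose fast and slow distributions satisfy $\|\mu_F-\mu_S\|\le\kappa$. Let $X,X'$ be random sets of at most $m$ tiles, where $m\kappa\le1$. Let $d\ge2$, and suppose $\mathbb P[J\subseteq X]=\mathbb P[J\subseteq X']$ whenever $|J|<d$. Let $\nu$ be obtained by making the tiles in $X$ fast and the others slow, independently given $X$. Define $\nu'$ likewise from $X'$. Then $\|\nu-\nu'\|\le2(m\kappa)^d$.

*Proof.* Substituting $\mu_F=\mu_S+(\mu_F-\mu_S)$ and expanding gives
$$\nu=\sum_J\mathbb P[J\subseteq X]\ (\mu_F-\mu_S)^{\otimes J}\otimes\mu_S^{\otimes J^c},$$
and similarly for $\nu'$. The summands with $|J|<d$ cancel in the difference. Also $\sum_{|J|=j}\mathbb P[J\subseteq X]=\mathbb E\binom{|X|}j\le m^j/j!$, and the same holds for $X'$. Therefore
$$\|\nu-\nu'\|\le2\sum_{j\ge d}\frac{(m\kappa)^j}{j!}\le2(m\kappa)^d.\qquad∎$$

### A.3 Tiles

The score of a path *in a tile* counts only the light marked roads of that tile. The upper bounds below apply to all directed paths, including those that miss the entry or the exit.

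**Lemma 4.** There are numbers $B_k$ and $\Gamma_k\ge\ell_k/(30n)$ such that the following hold for tiles of level $k$.

1. In every outcome of a fast tile, all paths score at most $B_k$, and some path from entry to exit scores $B_k$.
2. In every outcome of a slow tile, all paths score at most $B_k-\Gamma_k$.
3. The fast and slow distributions differ in seminorm by at most $\kappa_k:=2^{-2^k-6k-19}$.

*Proof.* We first check the geometry. A tile of level $k+1$ leaves $2q^2\ell_k$ steps before its first column and after its last. Its lanes have height less than $2q^2\ell_k$, and all entry coordinates are even. Thus every lane can be traversed on the way from entry to exit.

By induction, every marked road of a tile lies on a path from its entry to its exit. In a tile of level $k$, the tail of a marked road therefore has position in $[0,\ell_k)$ and height in $[-\ell_k/2,\ell_k/2]$, relative to the entry. In particular, distinct subtiles have disjoint sets of marked roads.

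For $k=0$, the three claims hold with $B_0=n-r$ and $\Gamma_0=1$. Assume them at level $k$, and put $q=q_k$.

Divide the columns into $q^2$ windows of $q$ consecutive columns. Within a window, tails of marked roads differ in position by less than $q\ell_k$. Tails in different lanes differ in height by at least $(2q-1)\ell_k$. A path changes height by one per step, so it uses marked roads from at most one lane in each window.

In particular, a path scores in at most one subtile per column, and its score is at most $B_{k+1}:=q^3B_k$. In a fast tile, following lane $I$ attains this value. In a slow tile, each lane has exactly one fast subtile per window, so a path scores at most $qB_k-(q-1)\Gamma_k$ per window. This proves the first two claims with
$$\Gamma_{k+1}:=q^3(1-1/q)\Gamma_k.$$
Since $\sum_{j\ge0}1/q_j=1/2$, for every $k$ we have
$$\frac{\Gamma_k}{\ell_k}=\frac1{2n}\prod_{j<k}\frac{1-1/q_j}{1+4/q_j}\ge\frac1{2n}\cdot\frac12\cdot\exp(-2)\ge\frac1{30n}.$$

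Finally, both types of tile have exactly $q^3=2^{3k+6}$ fast subtiles, and each subtile is fast with probability $1/q$. Lemma 3 with $d=2$ bounds the seminorm of the difference by $2(2^{3k+6}\kappa_k)^2=\kappa_{k+1}$. ∎

### A.4 Proving Fact 1

Nisan and Szegedy [18] proved that a real polynomial within $1/3$ of OR at every point of $\{0,1\}^R$ has degree $\Omega(\sqrt R)$. Choose $c_0$ so that no polynomial of degree less than $d$ achieves this when $R=c_0d^2$.

By linear programming duality, there is a function $\zeta$ on $\{0,1\}^R$ that is orthogonal to all polynomials of degree less than $d$ and satisfies
$$\sum_x|\zeta(x)|=1,\qquad\sum_x\zeta(x)\,\mathrm{OR}(x)>\frac13.$$
Orthogonality to constants gives $\sum_x\zeta(x)=0$, and hence $\zeta(0)<-1/3$. Take $\xi_F=2\max(\zeta,0)$ and $\xi_S=2\max(-\zeta,0)$. These are probability distributions with the stated probabilities of the empty set. Orthogonality to monomials gives the remaining property. ∎

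### A.5 Completing the proof

The theorem is trivial if $\gamma=0$, so assume $\gamma>0$. We have $\ell_K=2^{O(K^2)}$ and $K=O(\log\log R)$, and therefore
$$R\ell_K=R^{1+o(1)}=(\log L)^{2+o(1)}.$$
Choose an absolute constant $L_0$ such that every $L\ge L_0$ satisfies $2R\ell_K\le(\log_2L)^3$, $Q\ge1$ and $1/L+\exp(-Q/18)<1/2$.

**Case 1: $L\ge L_0$.** Every lane of a block, and every path from entry to exit of its tiles, can be traversed within height $2R\ell_K\le W$. So the construction fits in $G_{L,W}$.

The choice of $K$ gives $R^2\kappa_K\le1/2$. A set of fewer than $d$ tiles meets fewer than $d$ lanes. By Fact 1, Lemma 3 applies to a block with $m=R^2$. The two distributions of a block thus differ in seminorm by at most $2\cdot2^{-d}\le L^{-2}$. Replacing the $Q\le L$ blocks one at a time and using (3) gives, for every threshold,
$$|\nu_F(\Psi)-\nu_S(\Psi)|\le1/L.\tag{4}$$

Next we compare the trip times. Under $\nu_F$, every block has a fast lane, so some route scores $QRB_K$. By (2),
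$$T\le T_F:=L\tau(s_0+g)-\gamma QRB_K.$$

Within a column of a block, tails of marked roads differ in position by less than $\ell_K$, and tails in different lanes differ in height by at least $\ell_K$. A route therefore scores in at most one tile per column. It scores at most $RB_K$ in any block, and at most $R(B_K-\Gamma_K)$ in a block with no fast lane.

Under $\nu_S$, Hoeffding's inequality shows that at least $Q/2$ blocks have no fast lane, except with probability $\exp(-Q/18)$. Since $Q\ge L/(10R\ell_K)$, on this event
$$T\ge T_F+\frac{\gamma QR\Gamma_K}2\ge T_F+\frac{\gamma L}{600n}.$$

Put $c_1=1/(1200n)$ and use the threshold $T_F+c_1\gamma L$. Suppose that in every configuration the error is less than $c_1\gamma L$ with probability at least $3/4$. Then $\nu_F(\Psi)\ge3/4$ and $\nu_S(\Psi)\le1/4+\exp(-Q/18)$. This contradicts (4).

**Case 2: $L<L_0$.** Take $b=0$. Compare the input in which all roads are heavy with an input in which exactly one road is light. Their trip times differ by $\gamma$, and their counts differ by $g$ vehicles. If the error were less than $\gamma/2$ with probability at least $3/4$ on both, privacy would give $3/4\le\exp(\epsilon g)/4$, which is false.

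The theorem follows with $c=\min\{c_1,1/(2L_0)\}$. ∎

## Appendix B: Proof of Theorem 2

Let $c$ be the constant of Theorem 1, and put $\delta_0=\min\{c/120,\,1/100\}$.

### B.1 The upper bound

Let $C_e\ge C$ be the $\delta$-critical count of road $e$. Below $C_e$, the function $\tau_e$ varies by at most $\delta$. The ratio $\tau_e(s)/s=1/F_e^{-1}(s)$ is decreasing, so above $C_e$ inequality (1) gives $\tau_e'\le(1+\delta)/C_e\le2/C$. Hence
$$|\tau_e(\max(S_e,0))-\tau_e(s_e)|\le\delta+2|Z_e|/C.$$

There are at most $2^L$ routes, and $\mathbb E\exp(\epsilon|Z_e|/2)=2$. By Markov's inequality and a union bound, with probability at least $1-p$ every route $P$ satisfies
$$\sum_{e\in P}|Z_e|\le\frac2\epsilon\big(L\ln4+\ln(1/p)\big).$$
Suppose $C\ge\frac6{\epsilon\delta}(1+\ln(1/p)/L)$. On this event, the duration of every route is estimated within $2\delta L$, and so is their minimum. Since $T(s)\ge L$, the value $C$ is sufficient.

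### B.2 The lower bound

**Observation 1.** If $\tau$ arises from a delay function and $z\ge0$, then so does $\tau(\cdot+z)$.

To see this, let $x_z(s)=s/\tau(s+z)$. This function vanishes at zero, and it has positive derivative by (1). It tends to infinity because it equals $\frac s{s+z}F^{-1}(s+z)$ for $s>0$. Thus $f_z(x):=\tau(x_z^{-1}(x)+z)$ is a delay function. It satisfies $xf_z(x)=x_z^{-1}(x)$, so its travel time at count $s$ is $\tau(s+z)$.

Now let $C$ be sufficient, with mechanism $M$. Put $g=\lfloor1/\epsilon\rfloor$ and $H=\lceil C\rceil+g$. Choose a delay function equal to $1$ on $[0,H]$ and to $x/H$ on $[2H,\infty)$. Then $\tau=1$ on $[0,H]$, and $\tau(s)=\sqrt{s/H}$ for $s\ge4H$.

For each $b\in\{0,g\}^E$, the functions $\tau(\cdot+b_e)$ equal $1$ on $[0,C]$. By Observation 1, they form an assignment allowed in Definition 8. As in Example 1, we obtain an $\epsilon$-private split protocol that, for all such $b$, estimates $T(a+b)$ to relative error $2\delta$ with probability at least $3/4$.

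Apply Theorem 1 with $s_0=4H$. Here $\gamma=\sqrt{4+g/H}-2\ge g/(5H)$, and $T\le3L$ on the inputs of that theorem. Therefore $6\delta L\ge cgL/(5H)$, that is,
$$H\ge\frac{cg}{30\delta}\ge\frac c{60\epsilon\delta}.\tag{5}$$

For the term involving $p$, give every road the function $\tau$ and put $k=\lceil41\delta H\rceil$. Let $s$ have count $4H+k$ on every road. Obtain $s'$ by lowering the counts along one route to $4H$. Then $T(s')=2L$ and $T(s)>2L\sqrt{1+10\delta}$.

For $\delta\le1/100$ we have $(1-2\delta)\sqrt{1+10\delta}\ge1+2\delta$, so no estimate is accurate for both inputs. They differ by $kL$ vehicles, and privacy gives $1-p\le\exp(\epsilon kL)\,p$. Since $p\le1/4$, it follows that $\epsilon kL\ge\frac12\ln(1/p)$. By (5), $k\le41\delta H+1\le(41+30/c)\delta H$. Hence
$$H\ge\frac{\ln(1/p)}{(82+60/c)\,\epsilon\delta L}.\tag{6}$$

Finally, (5) and $\delta\le c/120$ give $H\ge4g$, so $C\ge H-g-1\ge H/2$. Combining this with (5) and (6) proves the lower bound. ∎

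## Appendix C: Proof of Theorem 3

We cut the corridor into short segments and estimate the fastest time through each one without bias.

Replace each $\tau_e$ by $\min(\tau_e,\Lambda)$, which does not change $T(s)$ on the inputs considered. Put $\chi=11/\epsilon^2$ and $\ell^*=\ln L/(16W\ln\chi)$. If $\ell^*<2$, output $L$. This has relative error at most $1$, which is within the claimed bound.

Otherwise, let $\ell$ be the largest even integer not exceeding $\ell^*$. Cut $[0,L]$ into at most $L/\ell$ segments with even lengths in $[\ell,2\ell)$. Let $T_j(s)$ be the fastest time through segment $j$, starting and ending at height zero. It depends on a set $E_j$ of at most $4W\ell$ roads and takes values in $[0,2\ell\Lambda]$. The sets $E_j$ are disjoint.

**The cost of cutting.** Let $(t,y_t)$ be a fastest route, and let $\Delta_t$ be the distance from $t$ to the nearest endpoint of a segment. Clip $y_t$ to $[-\Delta_t,\Delta_t]$. Both $y_t$ and $\Delta_t$ have the parity of $t$ and change by one at each step, so the result is again a route. It has height zero at every cut, and it differs from the original route on at most $2W$ roads per segment. Thus
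$$0\le\sum_jT_j(s)-T(s)\le2W\Lambda L/\ell.\tag{7}$$

**Unbiased estimates.** Let $h(z)=\cos^2(\pi z/2)$ for $|z|\le1$ and $h(z)=0$ otherwise. Put $\varphi=h-h''/\epsilon^2$, taking $h''(\pm1)=0$. The derivative $h'$ is Lipschitz, so two integrations by parts give the deconvolution identity $\mathbb E\,\varphi(z+Z_e)=h(z)$ (compare [12]). For an integer $z$, this equals $1$ if $z=0$ and $0$ otherwise. Moreover, for every real $z$,
$$\sum_{k\in\mathbb Z}|\varphi(z-k)|\le1+\pi^2/\epsilon^2\le\chi.$$
Define
$$\hat T_j:=\sum_{k\in\mathbb N^{E_j}}T_j(k)\prod_{e\in E_j}\varphi(S_e-k_e),\qquad\hat T:=\sum_j\hat T_j.$$
The absolute values of the summands in $\hat T_j$ add up to at most $2\ell\Lambda\chi^{4W\ell}\le2\ell\Lambda L^{1/4}$. We may therefore take expectations term by term, which gives $\mathbb E\hat T_j=T_j(s)$. The $\hat T_j$ are independent, so
$$\mathbb E\Big|\hat T-\sum_jT_j(s)\Big|\le\sqrt{L/\ell}\cdot2\ell\Lambda L^{1/4}.\tag{8}$$

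Add (7) and (8) and divide by $T(s)\ge L$. Since $\ell^*/2\le\ell\le\ln L$, the expected relative error is at most
$$\frac{2W\Lambda}\ell+\frac{2\Lambda\sqrt\ell}{L^{1/4}}=O\left(\frac{\Lambda W^2\log(2/\epsilon)}{\log L}\right).\qquad∎$$
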